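# NON-ADAPTIVE SHORTEST PATHS BETWEEN PRESCRIBED PAIRS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A non-adaptive algorithm is a sequence of additions and minimizations chosen for a digraph before its weights are seen. For every prescribed set of node pairs we determine, within a factor $n^\varepsilon$, the number of operations such an algorithm needs on the worst digraph with $n$ nodes and at most $\alpha\ge n$ arcs. The number is
$$n\alpha\cdot\min\bigl(\nu,\ (n^2/\alpha)^{3/13}\bigr),$$
where $\nu$ is the largest number of node-disjoint pairs in the set. Thus disjoint pairs cost one Bellman-Ford computation apiece until there are $(n^2/\alpha)^{3/13}$ of them, and these few already cost as much as all pairs. The upper bound holds for real weights without negative cycles. The lower bound needs only the weights 0 and 1, and extends to monotone Boolean circuits for directed reachability.

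# PART I: THE QUESTION AND ITS SETTING

## 1. Introduction

Johnson's thesis [Joh73] defines a shortest path problem $\phi(N,\psi)$ for a network $N$ and an arbitrary set $\psi$ of pairs. It then studies two choices of $\psi$, one source and all pairs. On complete networks the choice hardly affects the classical non-adaptive methods, since Bellman's algorithm and the Warshall-Floyd algorithm are both cubic.

On sparse networks there is room between the two. We ask how the cost of the best non-adaptive algorithm depends on $\psi$. Can ten pairs share work, or must the work be done ten times? How many pairs does it take before sharing begins?

### 1.1 Summary of Main Results

Let $n\le\alpha\le n(n-1)$ and let $\psi$ be nonempty. Let $\nu$ be the largest number of pairs of $\psi$ no two of which share a node. Put
$$\Phi=n\alpha\cdot\min\bigl(\nu,(n^2/\alpha)^{3/13}\bigr).$$

1. For each $\varepsilon>0$, all large $n$, and **every** $\psi$, some digraph with at most $\alpha$ arcs requires $\Phi/n^\varepsilon$ operations (Section 10). This is the principal result. It holds for weights 0 and 1, for algorithms that only approximate distances within some factor, and for monotone circuits that only decide reachability.

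2. On every digraph with at most $\alpha$ arcs, $O(\Phi\log^3n)$ operations suffice for all weights without negative cycles (Section 6). The algorithm is shown to exist by a probabilistic argument, and its constants are very large.

3. Direction is essential to the Boolean bound. Undirected connectivity between the pairs of $\psi$ has monotone circuits of size $O((n\alpha+\nu n^2)\log n)$ (Section 10).

For example, when $\alpha=O(n)$ the worst case cost is $\nu n^{2\pm o(1)}$ up to $\nu=n^{3/13}$. From there to all $n(n-1)$ pairs it remains $n^{29/13\pm o(1)}$.

### 1.2 Organization

Sections 2 and 3 give definitions and earlier work. Part II constructs the algorithm, which explains the exponent $3/13$. Part III proves the lower bound and can be read independently of Part II. Part IV lists references.

## 2. Preliminaries

### 2.1 Algorithms and Circuits

Digraphs have no loops or parallel arcs, and the two nodes of a pair are distinct. A path is *elementary* if its nodes are distinct. We write $\mu(u,v)$ for the least weight of a path from $u$ to $v$.

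A *non-adaptive algorithm* for a digraph $D$ and a set $\psi$ is a straight-line program that outputs $\mu(u,v)$ for each $(u,v)\in\psi$. Its inputs are the arc weights and constants from $[0,\infty]$, and its operations are binary $+$ and $\min$. Allowing $\max$ changes none of our results. Subtraction and branching are not allowed.

A *reachability circuit* for $D$ and $\psi$ has binary AND and OR gates, Boolean constants, and one input for each arc. For each $(u,v)\in\psi$ it decides whether the true arcs contain a path from $u$ to $v$.

**(2.1) LEMMA.** *Suppose a non-adaptive algorithm with $S$ operations is correct, or correct within some factor, on all weights from $\{0,1\}$. Then there is a reachability circuit with $S$ gates.*

*Proof:* Read "equals zero" as true. Then $\min$ is OR, while $+$ and $\max$ are AND. An output is zero exactly when its pair is joined by a path of zero arcs. □

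A *triple algorithm* keeps a matrix $d$, initially $0$ on the diagonal, the arc weight on arcs, and $\infty$ elsewhere. The *triple* $\langle a,c,b\rangle$ is the assignment
$$d(a,b):=\min\bigl(d(a,b),\,d(a,c)+d(c,b)\bigr).$$
A path from $a$ to $b$ is *known* when $d(a,b)$ is at most its weight. Finite entries are always path weights. Hence, in the absence of negative cycles, $d(a,b)=\mu(a,b)$ once all elementary paths from $a$ to $b$ are known.

### 2.2 Two Combinatorial Tools

*Sunflower lemma* [E&R60]. Among more than $K!\,(r-1)^K$ distinct sets of size $K$, there are $r$ whose pairwise intersections are all the same set.

*Local lemma* [E&L75, A&S16]. Let finitely many events be determined by independent random bits. Suppose that for each event $A$, the probabilities of $A$ and of all events sharing a bit with $A$ sum to at most $1/4$. Then some outcome avoids all the events.

## 3. Earlier Work

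Johnson proved that the Warshall-Floyd algorithm is an optimal non-adaptive algorithm for all pairs on complete networks [Joh73, Theorem 13.10]. He used Kerr's technique [Ker70] to remove the restriction to triples from a result of Iri and Nakamori [I&N72]. Mahr [Mah82] studied programs fitted to a given digraph and obtained tight results for acyclic ones. The monotone complexity of Boolean matrix products [Pat75, M&G76], applied to a digraph with three layers, gives $\Omega(n\alpha)$ for all pairs. That argument depends on having many outputs.

For one source, the closest work is Eppstein's [Epp23]. He proved that fixed sequences of arc relaxations need $\Omega(n\alpha/\log n)$ steps. Hu and Kozma [H&K24] found the exact constant on complete digraphs. Jukna and Schnitger [J&S16] gave related bounds for walks with a prescribed number of arcs. From Eppstein we take the idea of choosing a path whose successive parts are all served too late. In our setting the algorithm may also assemble subpaths in the middle of the path and share them among pairs. Most of Part III is spent limiting that possibility.

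Section 7 uses Razborov's method of approximations [Raz85, A&B87]. Paths and two-colorings are the usual test inputs for reachability [K&W90]. Potechin [Pot17] relates general monotone computation to explicit knowledge of paths in a different model, that of switching networks.

Part II draws on the sampling idea of Ullman and Yannakakis [U&Y91]. A hierarchy of sampled nodes gives $n\alpha\log^{O(1)}n$ operations for all pairs, provided the sample either depends on the weights or is allowed to fail for some weights [K&S21]. We allow neither. The recent fast algorithms of [HLLZ26] and [A&V26] also lie outside our model.

# PART II: THE UPPER BOUND

## 4. Sweeps and Chains

The *sweep* $\mathrm{row}(a)$ performs $\langle a,c,b\rangle$ for every arc $(c,b)$. The sweep $\mathrm{col}(b)$ performs $\langle a,c,b\rangle$ for every arc $(a,c)$. Each costs at most $\alpha$ triples. A *schedule* is a sequence of sweeps. A *full pass* consists of all $2n$ sweeps.

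Throughout Sections 4 and 5, $a_0,a_1,\dots$ and $b_0,b_1,\dots$ are arbitrary infinite node sequences, in each of which any $n$ consecutive terms are distinct. A schedule may not depend on them.

A *chain* in a schedule is a lattice path whose steps are served, in order, by sweeps of the schedule:

- $\mathrm{row}(a_p)$ serves the step $(p,q)\to(p,q+1)$;
- $\mathrm{col}(b_q)$ serves the step $(p,q)\to(p+1,q)$.

Any lattice path with $y$ such steps is a chain in $y$ full passes.

To see the use of chains, take an elementary path $a_p,\dots,a_0,\dots,b_0,\dots,b_q$ whose part from $a_0$ to $b_0$ is known, and continue the two sequences in any permitted way. A schedule with a chain from $(0,0)$ to $(p,q)$ makes the whole path known.

We need a standard random construction of dispersers.

**(4.1) LEMMA.** *Fix $\gamma>0$. For $h\le n$ and $j\le n^3$ there are $j$ node sets, each of size $O((n/h)\log n)$, such that every set of $h$ nodes is disjoint from at most $\gamma h$ of them.*

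*Proof:* Let $r=(3+3/\gamma)\ln n$. Put each node in each set independently with probability $\min(1,r/h)$. Let $f=\lfloor\gamma h\rfloor+1$. The probability that some $h$ nodes miss $f$ of the sets is at most $n^h(je^{-r})^f\le n^{-2h}$. Chernoff's bound gives the sizes. □

## 5. Extending Paths at Both Ends

Full passes lengthen all known paths by $W$ arcs at each end in $O(nW)$ sweeps. We reduce this to $O(nW^{3/5}\log^2n)$. The saving comes from repeating the sweeps of a few nodes many times. A long advance at one end then brings such a node within reach, and that node advances the other end.

### 5.1 The Basic Schedule

Let $x$ be a sufficiently large power of two with $x^5\le n$. Put $R=4096x^2$ and $\gamma=10^{-10}$. There are $R$ stages. Each stage has its own *small-step sets*
$$F,\qquad G_t\ \ (1\le t<2x),\qquad H_{y,t}\ \ (1\le t\le2x,\ y\text{ a power of two dividing }t),$$
and one further set $T$. One application of Lemma 4.1, with $h=x$, supplies the small-step sets of all stages. Another, with $h=x^2$, supplies the sets $T$.

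**(5.1) ALGORITHM M: One Move**

(1) [Enter] Make $x$ full passes.

(2) [Jump] For each $b\in F$, do $\mathrm{col}(b)$ $x^2$ times.

(3) [Alternate] For $t=1,\dots,2x$:

- (3a) for each $y$ and each $a\in H_{y,t}$, do $\mathrm{row}(a)$ $2yx$ times;
- (3b) if $t<2x$, then for each $b\in G_t$, do $\mathrm{col}(b)$ $2x$ times.

(4) [Leave] Make $x$ full passes.

A stage runs M, then does $\mathrm{row}(a)$ $2x^3$ times for each $a\in T$, and then runs M again with the same sets. Each value of $y$ accounts for $O(nx\log n)$ sweeps, and so does the rest of the stage. The schedule $C_x$ formed by all $R$ stages therefore has $O(nx^3\log^2n)$ sweeps.

Define blocks $A_P=\{a_p:Px\le p<(P+1)x\}$, and define $B_Q$ likewise from the $b_q$.

A *timing* is a sequence of integers $0=t_0<t_1<\dots<t_x=2x$. The *standard* timing has $t_u=u$ for $u<x$. Given a timing, let $y_u$ be the largest power of two not exceeding $t_{u+1}-t_u$. Let $t_u^*$ be the least multiple of $y_u$ in $(t_u,t_{u+1}]$. For a fixed stage we use the following terms.

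- $Q$ *offers* the timing if $G_{t_u}$ meets $B_{Q+t_u}$ for $0<u<x$.
- $P$ *accepts* the timing if $H_{y_u,t_u^*}$ meets $A_{P+u}$ for $0\le u<x$.
- $P$ is *clean* if it accepts the standard timing. Put $e(P)=2x$ if $P$ is clean, and $e(P)=1$ otherwise.
- For clean $P$, the pair $(P,Q)$ is *open* if $P$ accepts some timing that $Q$ offers. For other $P$, it is open if $F$ meets $B_Q$.

It will matter that $e(P)$ does not depend on $Q$.

**(5.2) LEMMA.** *If $(P,Q)$ is open, M has a chain from $(Px,Qx)$ to $((P+x)x,\,(Q+e(P))x)$.*

*Proof:* If $P$ is not clean, Step (1) moves $q$ to a member of $F\cap B_Q$, Step (2) adds $x^2$ to $p$, and Step (4) finishes.

Otherwise take a timing that is both offered and accepted. Choose
$$a_{p_u}\in A_{P+u}\cap H_{y_u,t_u^*}\quad(0\le u<x),\qquad b_{q_u}\in B_{Q+t_u}\cap G_{t_u}\quad(0<u<x),$$
and put $q_0=Qx$ and $q_x=(Q+2x)x$. Step (1) reaches $(p_0,q_0)$. At $t=t_u^*$, Step (3a) moves $q_u$ to $q_{u+1}$, a distance less than $(t_{u+1}-t_u+1)x\le2y_ux$. At $t=t_{u+1}$, if $u+1<x$, Step (3b) moves $p_u$ to $p_{u+1}$, a distance less than $2x$. Step (4) finishes. □

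**(5.3) LEMMA.** *$C_x$ has a chain that starts at a point with $p<x^4$ and $q<x^5$, keeps $p\le4097x^4$, and reaches $q\ge2048x^5$.*

*Proof:* Only blocks $A_P$ with $P<5000x^3$ and $B_Q$ with $Q<5000x^4$ will be used. For stage $\sigma$, let $f_\sigma$ count the disjoint pairs consisting of such an $A_P$ and a small-step set of the stage. Define $g_\sigma$ likewise for the $B_Q$. Lemma 4.1 gives
$$\sum_\sigma f_\sigma\le5000\gamma x^4,\qquad \sum_\sigma g_\sigma\le5000\gamma x^5.$$
So at least $3R/4$ stages are *usable*, meaning that $f_\sigma\le10\gamma x^2$ and $g_\sigma\le10\gamma x^3$.

In a usable stage, any given timing is rejected by at most $f_\sigma$ values of $P$. The pairs that are not open are of three kinds.

1. $P$ is not clean and $F$ misses $B_Q$. There are at most $f_\sigma g_\sigma$ such pairs.
2. $P$ is clean and $Q$ offers some timing. Then $Q$ does not offer the standard one, which leaves at most $g_\sigma$ values of $Q$. Fixing an offered timing for each, we get at most $f_\sigma g_\sigma$ pairs.
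3. $Q$ offers no timing. Then $G_t$ misses $B_{Q+t}$ for more than $x$ values of $t$. There are at most $g_\sigma/x$ such $Q$, and so at most $5000x^2g_\sigma$ pairs.

The total is at most $10^5\gamma x^5$.

Choose $P_1<x^3$ and $Q_1<x^4$ uniformly and independently. An unusable stage leaves $(P_\sigma,Q_\sigma)$ unchanged. Call a usable stage *lucky* if its set $T$ meets $A_{P_\sigma}\cup\dots\cup A_{P_\sigma+x-1}$. In a usable stage put
$$P_{\sigma+1}=P_\sigma+x,\qquad Q_{\sigma+1}=Q_\sigma+e(P_\sigma)+\begin{cases}x^2&\text{if the stage is lucky,}\\0&\text{otherwise.}\end{cases}$$

The difference $P_\sigma-P_1$ is not random, and $Q_\sigma-Q_1$ depends only on $P_1$. Hence $(P_\sigma,Q_\sigma)$ takes each value with probability at most $x^{-7}$. The probability that $(P_\sigma,Q_\sigma)$ or $(P_\sigma,Q_\sigma+x^2)$ fails to be open in some usable stage is therefore at most $2R\cdot10^5\gamma x^{-2}<1/10$.

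By the choice of the sets $T$, the expected number of usable but unlucky stages is at most $5000x^3\cdot\gamma x^2/x^3$. By Markov's inequality we can fix $P_1,Q_1$ so that all the pairs above are open and at least $R/2$ stages are lucky.

Each stage now has a chain from $(P_\sigma x,Q_\sigma x)$ to $(P_{\sigma+1}x,Q_{\sigma+1}x)$. For a usable but unlucky stage this is Lemma 5.2. In a lucky stage, follow the chain for $(P_\sigma,Q_\sigma)$ until $a_p\in T$. Use the $2x^3$ sweeps $\mathrm{row}(a_p)$ to cross to the chain for $(P_\sigma,Q_\sigma+x^2)$, and finish along that chain in the second run of M. The lucky stages add at least $Rx^3/2=2048x^5$ to $q$. □

### 5.2 Reaching a Given Target

**(5.4) THEOREM.** *For each power of two $W\le n$ there is a schedule $E_W$ of $O(nW^{3/5}\log^2n)$ sweeps with a chain from $(0,0)$ to every $(p,q)\in[W,2W]^2$.*

*Proof:* For $W$ below a large constant, use $4W$ full passes. Otherwise put $U=W/32$ and choose a power of two $x$ with $x^5\le U<32x^5$. The chain of Lemma 5.3 starts in $[0,U]^2$, keeps its first coordinate at most $U$, and reaches $64U$ in the second. Let $C_x'$ be $C_x$ with rows and columns exchanged, and define
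$$E_W=E_U,\ C_x,\ E_U,\ C_x',\ E_U.$$

Apply Lemma 5.3 with the origin moved to $(U,U)$. The first $E_U$ reaches the start of the resulting chain. Follow that chain to a point $(p',q-3U)$, where $U\le p'\le2U$.

Next apply the lemma to $C_x'$ with origin $(p'+U,q-2U)$. The second $E_U$ reaches the start of this chain. Follow it to a point $(p-U,q')$, where $q-2U\le q'\le q-U$. The last $E_U$ reaches $(p,q)$.

The length satisfies $|E_W|\le3|E_{W/32}|+O(nW^{3/5}\log^2n)$. The bound follows because $3<32^{3/5}=8$. □

## 6. The Algorithm

Let $W$ be the largest power of two not exceeding $(n^2/\alpha)^{5/13}$. Choose a set $Y$ of $O(n^3W^{-2}\log n)$ triples that meets $A\times C\times B$ for all node sets $A,C,B$ of size $W$. A random set of density $\min(1,4W^{-2}\ln n)$ will do, since it misses some product with probability at most $n^{3W}e^{-4W\ln n}$.

**(6.1) ALGORITHM PP: Prescribed Pairs**

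(1) [Few Pairs] If $\nu\le(n^2/\alpha)^{3/13}$, take $\nu$ disjoint pairs of $\psi$. For each of their $2\nu$ nodes $v$, do $\mathrm{row}(v)$ and $\mathrm{col}(v)$ $n$ times each. Stop.

(2) [Short Paths] Run $E_1,E_2,E_4,\dots,E_{4W}$.

(3) [Long Paths] Repeat $\lceil2\log_{3/2}n\rceil$ times: perform the triples of $Y$, then run $E_W$.

**(6.2) THEOREM.** *For every digraph with $n$ nodes and at most $\alpha$ arcs, where $n\le\alpha\le n(n-1)$, and every nonempty $\psi$, a fixed sequence of $O(\Phi\log^3n)$ triples computes $\mu$ on $\psi$ for all weights without negative cycles.*

*Proof:* We may assume $n$ is large, and use Algorithm PP. In Step (1), every pair of $\psi$ contains one of the $2\nu$ nodes, so the step is correct. It costs at most $4\nu n\alpha$ triples.

Otherwise, Step (2) makes known every elementary path of at most $16W$ arcs, by extension from its middle node. Suppose all elementary paths of at most $h\ge16W$ arcs are known. Let $v_0,\dots,v_L$ be elementary, with $h<L\le3h/2$. Then $Y$ contains a triple $\langle v_i,v_c,v_j\rangle$ with
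$$W\le i<2W,\qquad 0\le c-\lfloor L/2\rfloor<W,\qquad W\le L-j<2W.$$
Both of its parts are known, so it makes $v_i,\dots,v_j$ known. Then $E_W$ makes the whole path known. Step (3) thus reaches all elementary paths.

The cost is $O(n\alpha W^{3/5}\log^3n+n^3W^{-2}\log^2n)$. The choice of $W$ makes this $O(n\alpha(n^2/\alpha)^{3/13}\log^3n)$. □

# PART III: THE LOWER BOUND

We first replace a circuit by a list of triples. We then find a long path in whose interior the list can assemble no long subpath. Each pair must then be served from its own two ends, and that work cannot be shared.

## 7. From Circuits to Triples

Fix a list of triples, and call the index of a triple its *time*. Each arc is *derived* at time 0. An elementary path from $a$ through $c$ to $b$ is derived at time $\tau$ if the triple at that time is $\langle a,c,b\rangle$ and its two parts were derived earlier.

**(7.1) LEMMA.** *Fix $K\ge2$. Given a reachability circuit with $S\ge2$ gates, there are a list of $O(S\log^{2K}S)$ triples and a family $\mathcal L$ of $O(S\log^{2K}S)$ node sets with the following properties. Each member of $\mathcal L$ has more than $K$ and at most $2K$ nodes. Every elementary path that joins a pair of $\psi$ and contains no member of $\mathcal L$ is derived by the list.*

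*Proof:* A *term* is a reflexive, transitive relation $\preceq$ on a node set, its *support*. A coloring $\chi$ of the nodes by 0 and 1 *satisfies* the term if $a\preceq b$ implies $\chi(a)\le\chi(b)$. The *join* of two terms is the transitive closure of their union. It is satisfied exactly when both terms are.

Let $r=\lceil C\log S\rceil$, with $C$ large in terms of $K$. Consider a family of terms with supports of size at most $K$. Suppose $r$ of them have distinct supports whose pairwise intersections are one set $X$, and that all $r$ have the same restriction to $X$. To *pluck* is to replace them by that restriction. Only boundedly many relations exist on each support. By the sunflower lemma, a family that cannot be plucked has $O(r^K)$ terms.

Assign families $\mathcal F_g$ to the inputs and gates in order.

- The input for arc $(a,b)$ has the single term $a\preceq b$ on $\{a,b\}$. The constant true has the empty term, and false has no term.
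- At an OR gate, take the union of the two families and pluck as long as possible.
- At an AND gate, form the join of each term of one family with each term of the other. If a join has more than $K$ nodes, discard it and put its support in $\mathcal L$. For each other join, append to the list $K$ copies of the sequence of all triples of distinct nodes in its support. Then pluck as long as possible.

The stated sizes follow, and there are $O(Sr^{2K})$ pluckings in all.

*Colorings.* Choose $\chi$ uniformly, and make arc $(a,b)$ true when $\chi(a)\le\chi(b)$. A plucking *errs* if $\chi$ satisfies the new term but none of the $r$ old ones.

A coloring of $X$ that satisfies the restriction extends to satisfy any one old term: give color 1 to exactly those nodes that lie above a node of $X$ with color 1. The old supports are disjoint outside $X$. So a plucking errs with probability at most $(1-2^{-K})^r$. For large $C$, the probability that any plucking errs is less than $2^{-K-2}$. When none errs, induction shows that $g$ is true whenever $\chi$ satisfies a term of $\mathcal F_g$.

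It follows that *every term at the output for $(s,t)$ has $s\preceq t$.* Otherwise, with probability at least $2^{-K-2}$, the node $s$ and the nodes above it get color 1, while $t$ and the rest of the support get color 0. Such a coloring satisfies the term but leaves no true path from $s$ to $t$.

*Paths.* Now make true exactly the arcs of a path as in the statement. We claim that each true $g$ has a term in $\mathcal F_g$ with two properties. Its support lies on the path. And whenever $a\preceq b$ with $a\ne b$, the node $a$ precedes $b$, and the subpath between them is derived by the triples appended so far.

The claim holds at inputs, and it survives restriction, so it passes through OR gates. At an AND gate, join the terms supplied by the two operands. The support of this join lies on the path, so the join is not discarded. Each of its relations is a concatenation of fewer than $K$ derived subpaths with ends in its support. The appended triples derive that concatenation. This proves the claim.

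At the output the term has $s\preceq t$, so the whole path is derived. □

## 8. A Hard Digraph and a Hard Path

### 8.1 The Digraph

Fix an integer $k\ge2$. In Sections 8 and 9, constants may depend on $k$, and $n=2^\lambda$ is large and counts only the *inner* nodes defined below. Let $\delta$ be an integer with $\lambda/k\le\delta\le\lambda$. Put
$$m=n2^\delta,\qquad z=2^{\lfloor\lambda/(100k)\rfloor}.$$
Let $x$ be the largest power of two with $x^{13}\le n^2/m$, and let $\nu\le x^3$ be a power of two.

The inner nodes are the strings of $\lambda$ bits. As in a de Bruijn graph, there is an arc from $u$ to $u'\ne u$ when the last $\lambda-\delta$ bits of $u$ are the first bits of $u'$. For each string $\iota$ of $\log_2\nu$ bits, add two nodes:

- $s_\iota$, with an arc to every inner node that begins with $\iota$;
- $t_\iota$, with an arc from every inner node that ends with $\iota$.

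There are at most $m+2n$ arcs.

Suppose, for a contradiction, that the pairs $(s_\iota,t_\iota)$ have a reachability circuit with at most $\nu nm/z^{21}$ gates. Define the constants
$$N=4000k,\qquad K=kN+2,\qquad Z=3kN,$$
so that $z^N\ge n^{20}$. Lemma 7.1 gives a list of at most $\nu nm/z^{20}$ triples and a family $\mathcal L$ of at most $n^3$ sets.

Pad the list with blanks, and divide it into $x^3$ *epochs* of $nm/z^{20}$ entries. Group these into $x^2$ *slots* of $x$ consecutive epochs. Put
$$\theta=m/z^{13},\qquad L=n/z,\qquad \Lambda=z^5x^3,\qquad \ell=z^6x^5.$$
Note that $\ell=o(L)$.

The *load* of a node in a part of the list is the number of triples there that contain it, divided by $\theta$. Loads in $j$ epochs sum to at most $3jn/z^7$. So for a uniformly random inner node,

**(8.1)** $\qquad\Pr(\text{load in }j\text{ given epochs}\ge y)\le 3j/(z^7y).$

### 8.2 The Path

Our path will have positions $0,\dots,L$, of which $1,\dots,L-1$ are *inner*. A *run* is a set of consecutive inner positions. The load of a position is the load of its node. *Block* $\beta$ consists of the positions $p$ with $\lfloor p/\Lambda\rfloor=\beta$. It is *assigned* the slots whose numbers are congruent to $\beta$ or $-\beta$ modulo $x^2$.

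**(8.2) LEMMA.** *For some $\iota$ there is an elementary path $s_\iota=v_0,v_1,\dots,v_L=t_\iota$ with the following properties.*

*(a) It contains no member of $\mathcal L$.*

*(b) No triple of the list consists of nodes at three inner positions whose pairwise distances all lie in $[k,2\ell]$.*

*(c) Each inner position has load at most $x^3$ in the whole list, and at most $x$ in each slot assigned to its block.*

*(d) Let $J$ be an epoch or a slot, consisting of $j$ epochs, and let $y\in[1,x^3]$ be a power of two. A run of at most $z^4y/j$ positions has fewer than $kN$ positions of load at least $y$ in $J$.*

*(e) Let $\tau$ be a time, and let $I,I'$ be runs of at most $2Z$ positions each, at distance at least $k$. For each $i\in I$, mark the first $\theta$ triples containing $v_i$ from time $\tau$ on. Then $I'$ does not contain $N$ pairs of distinct positions, with different pairs at distance at least $k$, such that the nodes of each pair occur together in a marked triple.*

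*(f) At most $\theta L/8$ triples contain $v_0$. Divide them in order into groups of $\theta$, numbered from 1. No triple of group $u$ contains nodes $v_h,v_j$ with $h\le L/8+u<j<h+\ell$. The same holds for $v_L$, with positions counted from the other end.*

*Proof:* Take a random string of $\lambda+(L-2)\delta$ bits. For inner $p$, let $v_p$ be the $\lambda$ bits that follow the first $(p-1)\delta$. We use four facts.

- Each $v_p$ is uniform.
- Positions at distance at least $k$ use disjoint bits.
- Two distinct positions take given values with probability at most $1/m$.
- Two distinct positions hold the same node with probability $1/n$.

We will condition on the string beginning and ending with $\iota$. The other bits stay independent, and only the first and last $k$ inner positions are affected. No probability grows by more than the factor $\nu^2\le n^{6/13}$.

Every forbidden event below involves $O(1)$ positions. By the local lemma it is enough to choose $\iota$ so that, at each position, the conditional probabilities of the events involving it sum to $o(1)$.

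*Properties (a), (d), (e).* A violation of (a) gives $N$ inner positions, pairwise at least $k$ apart, whose nodes lie in one member of $\mathcal L$. These events have total probability at most $n^3(2KL/n)^N=O(n^3z^{-N})$.

A violation of (d) gives $N$ positions in the run, pairwise at least $k$ apart, all of load at least $y$. There are $O(n^3)$ choices of $J$, $y$ and the start of the run. By (8.1), each contributes at most
$$(z^4y/j)^N\bigl(3j/(z^7y)\bigr)^N=O(z^{-N}).$$

For (e) there are $O(n^5)$ choices of $\tau$, $I$, $I'$ and the pairs. Given the nodes on $I$, the pairs are independent, and each has $O(\theta)$ offending values. So each choice has probability $O((\theta/m)^N)=O(z^{-N})$.

All these events together have probability sum $O(n^{-15})$. The sum remains $o(1)$ after conditioning on any $\iota$.

*Properties (b), (c), and the choice of $\iota$.* Before conditioning, the events involving a given position have probability sum
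$$O\!\left(\ell^2\cdot\frac{x^3nm}{z^{20}n^3}\right)+O(z^{-7})=O(z^{-7}),$$
because $x^{13}\le n^2/m$. None of these events is affected by both ends of the string. Averaging its conditional probability over $\iota$ therefore gives its unconditional probability. By Markov's inequality, for at least three quarters of the $\iota$, the events affected by conditioning have conditional probability sum $O(z^{-7})$.

For at least half of the $\iota$, the nodes $s_\iota$ and $t_\iota$ occur in at most $6nm/z^{20}\le\theta L/8$ triples. Fix an $\iota$ with both properties.

*Property (f).* These events lie far from the ends and are unaffected by conditioning. A given position is involved in $O(1)$ choices of $(u,h,j)$ with $j-h<k$, each of probability $O(\theta/m)$. It is involved in $O(\ell^2)$ other choices, each of probability $O(\theta/n^2)$. The sum is $O(1/z)$, since $\ell^2\theta/n^2=x^{10}m/(zn^2)$.

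*Distinct nodes.* The event $v_p=v_q$ has conditional probability $1/n$ unless each of $p,q$ is within $2k$ of an end. In that case its probability is at most $\nu^2/n$. The sum at one position is at most $1/z+O(\nu^2/n)=o(1)$. □

## 9. Growth of Subpaths

Fix the path of Lemma 8.2. Write $[i,j]$ for its subpath from $v_i$ to $v_j$, which has *length* $j-i$. The subpath is *inner* if $i$ and $j$ are.

A *nest* is a sequence of inner subpaths of length at least $k$, in which each step moves one end outward by less than $k$. The node at the other end is the *pivot* of the step. Each step must use a triple of the list consisting of the pivot and the old and new nodes at the moving end. These triples must occur at increasing times. The *range* of an end is the run from its first position to its last, and its *travel* is the distance between those positions.

We first record a consequence of (d). Take a run of $h$ positions and an epoch or slot of $j$ epochs. For each power of two $y\in[1,x^3]$, the run has $O(1+jh/(z^4y))$ positions of load at least $y$. Sum over $y$ and use $\lambda\le z$. For $1\le M\le x^3$ this gives:

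**(9.1)** *The positions of the run whose load lies in $[1,M]$ have total load $O(M+jh/z^3)$.*

**(9.2) LEMMA.** *Suppose a nest uses triples of one epoch only, and all positions in its two ranges have load at most $M$ in that epoch, where $1\le M\le x^3$. Then its ends travel at most $zM$ in total.*

*Proof:* Cut the nest greedily into pieces. A piece whose first step is at time $\tau$ continues as long as each step uses one of the first $\theta$ triples, from time $\tau$ on, that contain its pivot.

Within a piece, each end travels less than $Z$. For otherwise, stop the piece as soon as one end has travelled at least $Z$. The two ranges then have at most $2Z$ positions each and are at least $k$ apart. Consider the steps that carry this end beyond the points at distances $0,3k,\dots,3k(N-1)$ from its start. Their old and new positions form $N$ pairs forbidden by (e).

Suppose one piece starts at time $\tau$ and the next at time $\tau'$. Then the pivot at time $\tau'$ occurs in at least $\theta$ triples during $[\tau,\tau')$. These time intervals are disjoint. So the number of cuts is at most the total load of those positions in the ranges that have load at least 1.

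Let $h$ be the total travel. By (9.1) there are $O(M+h/z^3)$ pieces, each with travel less than $2Z$. Hence $h=O(M+h/z^3)$. This gives $h=O(M)$, which is at most $zM$ for large $n$. □

**(9.3) LEMMA.** *Suppose a nest uses triples of one slot only, and every position in the range of one end has load at most $x$ in that slot. Then this end travels $O(z^4x^3)$.*

*Proof:* Let it be the right end; the other case is symmetric.

In each epoch the left end travels less than $z^3x$. Otherwise it covers a run of $z^3x$ positions. By (d), fewer than $kN$ of these have load at least $x$ in the epoch. So the left end crosses a run of $z^2x$ positions, all of smaller load. The part of the nest with its left end in this run has travel at least $z^2x-2k>zx$. This contradicts Lemma 9.2 with $M=x$.

Over the whole slot, the left range therefore has $h\le z^3x^2+1$ positions. By (c) and (9.1), their total load in the slot is at most
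$$h+O(x^3+xh/z^3)=O(z^3x^3).$$
For each epoch $e$ of the slot, let $M_e$ be the larger of $x$ and the greatest load in $e$ of a position in the left range. Then $\sum_eM_e\le x^2+O(z^3x^3)$. By Lemma 9.2, the right end travels at most $z\sum_eM_e$. □

**(9.4) LEMMA.** *No inner subpath of length $\ell$ or more is derived.*

*Proof:* The first such subpath to be derived has length less than $2\ell$. By (b), every triple in its derivation joins two parts of which one has length less than $k$. Pass repeatedly to the longer part until the length falls below $2k$. Read in reverse, the subpaths obtained form a nest.

One end of this nest travels at least $\ell/2-k\ge3x^2\Lambda$. It therefore passes completely over $x^2$ consecutive blocks that are assigned slots $1,2,\dots,x^2$ in the order in which it meets them. The two signs in the assignment provide for the two directions of travel.

Let $\sigma$ be least such that this end is beyond the $\sigma$th of those blocks when slot $\sigma$ finishes. Such a $\sigma$ exists, because the nest is complete after the last slot. By minimality, the end has not entered that block when slot $\sigma$ begins. So during slot $\sigma$ it travels at least $\Lambda-2k=z^5x^3-2k$ inside a block assigned to that slot. This contradicts (c) and Lemma 9.3. □

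**(9.5) THEOREM.** *For fixed $k$ and large $n$, every reachability circuit for the pairs $(s_\iota,t_\iota)$ in the digraph of Section 8.1 has more than $\nu nm/z^{21}$ gates.*

*Proof:* Otherwise we have the list and the path above. By (a) and Lemma 7.1, $[0,L]$ is derived.

We claim that if a triple of group $u$ derives $[0,j]$ with $j<L$, then $j\le L/8+u$. Let the triple join $[0,h]$ and $[h,j]$. Either $h=1$, or induction on time applies; in both cases $h\le L/8+u$. Lemma 9.4 gives $j<h+\ell$. So (f) forces $j\le L/8+u$.

There are at most $L/8$ groups. Hence every derived $[0,j]$ with $j<L$ has $j\le L/4$. Symmetrically, every derived $[j,L]$ with $j>0$ has $j\ge3L/4$. No triple can then derive $[0,L]$, a contradiction. □

## 10. Arbitrary Sets of Pairs

We return to writing $n$ for the total number of nodes, with $\nu$ and $\Phi$ as in Section 1.1.

**(10.1) THEOREM.** *Fix $\varepsilon>0$. Let $n$ be large, let $n\le\alpha\le n(n-1)$, and let $\psi$ be any nonempty set of pairs on $n$ nodes. There is a digraph on these nodes, with at most $\alpha$ arcs, for which every reachability circuit for $\psi$ has at least $\Phi/n^\varepsilon$ gates. The same bound holds for every non-adaptive algorithm that is correct, or correct within some factor, on the weights 0 and 1.*

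*Proof:* Choose an integer $k>\max(1,3/\varepsilon)$. Let $n'$ be the largest power of two not exceeding $\min(n,\alpha^{k/(k+1)})/8$. Let $2^\delta$ be the largest power of two not exceeding $\min(n',\alpha/(2n'))$. Then
$$2^\delta\ge n'^{\,1/k},\qquad m=n'2^\delta=\Theta(\alpha),\qquad m+2n'\le\alpha,\qquad n'=\Omega(n^{1-1/k}).$$

Define $x$ and $z$ from $n'$ and $m$ as in Section 8.1. Let $\nu'$ be the largest power of two not exceeding $\min(\nu,x^3)$. Build the digraph of that section, using $\nu'$ disjoint pairs of $\psi$ as the pairs $(s_\iota,t_\iota)$ and $n'$ other nodes as inner nodes. Leave the remaining nodes isolated.

Since $z^{21}\le n^{1/k}$, Theorem 9.5 gives the lower bound
$$\frac{\nu'n'm}{z^{21}}=\Omega\bigl(\Phi\,(n'/n)^{19/13}\,n^{-1/k}\bigr)=\Omega(\Phi\,n^{-3/k}).$$
Lemma 2.1 carries it over to non-adaptive algorithms. □

Theorems 6.2 and 10.1 answer the question of Section 1. We close by showing that pairs in an undirected graph can share the work of deciding connectivity much sooner.

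**(10.2) THEOREM.** *For an undirected graph with $n$ nodes and at most $\alpha$ edges, with one input for each edge, connectivity between the pairs of $\psi$ has a monotone circuit of size $O((n\alpha+\nu n^2)\log n)$.*

*Proof:* Take $2\nu$ nodes that together meet every pair of $\psi$. For each such node $s$, maintain the characteristic vector of a subset $R_s$ of its component, initially $\{s\}$.

A pass treats each node $c$ in turn. It forms the union of those $R_s$ that contain $c$, adds the neighbors of this union along true edges, and adds the result to every $R_s$ that contains $c$. This takes $O(\nu n+\alpha)$ gates for each $c$, and every node added to $R_s$ is connected to $s$.

Each $c$ that lies in $R_s$ at the start of a pass enlarges $R_s$, unless $R_s$ is already the whole component. So a pass doubles or completes every $R_s$, and $\lceil\log_2n\rceil$ passes suffice. □

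For $\alpha=n^{3/2}$ and $\nu=n^{1/10}$, the undirected problem thus takes $O(n^{2.5}\log n)$ gates, while the directed problem can require $n^{2.6-\varepsilon}$. We have not determined the exact dependence on $\psi$ in the undirected case.

# PART IV

## 11. References

[A&B87] Alon, N., and Boppana, R. B., "The Monotone Circuit Complexity of Boolean Functions," Combinatorica 7 (1987).

[A&S16] Alon, N., and Spencer, J. H., *The Probabilistic Method*, 4th ed., Wiley, 2016, Chapter 5.

[A&V26] Alman, J., and Vassilevska Williams, V., "Truly Subquadratic 3SUM and Truly Subcubic APSP via Triangles in Sparse Lopsided Graphs," arXiv:2610.06783 (2026).

[E&L75] Erdős, P., and Lovász, L., "Problems and Results on 3-Chromatic Hypergraphs and Some Related Questions," *Infinite and Finite Sets*, North-Holland, 1975.

[E&R60] Erdős, P., and Rado, R., "Intersection Theorems for Systems of Sets," J. London Math. Soc. 35 (1960).

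[Epp23] Eppstein, D., "Lower Bounds for Non-Adaptive Shortest Path Relaxation," arXiv:2305.09230 (2023).

[H&K24] Hu, J., and Kozma, L., "Non-Adaptive Bellman-Ford: Yen's Improvement is Optimal," arXiv:2402.10343 (2024).

[HLLZ26] Hair, I. M., Li, G. Z., Li, J., and Zhang, J., "Bellman-Ford in Almost-Linear Time," arXiv:2607.19346 (2026).

[I&N72] Iri, M., and Nakamori, M., *Path-Sets, Operator Semigroups and Shortest-Path Algorithms on a Network*, RAAG Research Notes, Third Series, No. 185 (1972).

[J&S16] Jukna, S., and Schnitger, G., "On the Optimality of Bellman-Ford-Moore Shortest Path Algorithm," Theoret. Comput. Sci. 628 (2016).

[Joh73] Johnson, D. B., *Algorithms for Shortest Paths*, Ph.D. Thesis, TR 73-169, Cornell Univ., 1973.

[K&S21] Karczmarz, A., and Sankowski, P., "A Deterministic Parallel APSP Algorithm and its Applications," arXiv:2101.02311 (2021).

[K&W90] Karchmer, M., and Wigderson, A., "Monotone Circuits for Connectivity Require Super-Logarithmic Depth," SIAM J. Discrete Math. 3 (1990).

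[Ker70] Kerr, L. R., *The Effect of Algebraic Structure on the Computational Complexity of Matrix Multiplication*, Ph.D. Thesis, Cornell Univ., 1970.

[M&G76] Mehlhorn, K., and Galil, Z., "Monotone Switching Circuits and Boolean Matrix Product," Computing 16 (1976).

[Mah82] Mahr, B., "Algebraic Complexity of Path Problems," RAIRO Informatique Théorique 16 (1982).

[Pat75] Paterson, M. S., "Complexity of Monotone Networks for Boolean Matrix Product," Theoret. Comput. Sci. 1 (1975).

[Pot17] Potechin, A., "Bounds on Monotone Switching Networks for Directed Connectivity," J. ACM 64 (2017).

[Raz85] Razborov, A. A., "Lower Bounds on the Monotone Complexity of Some Boolean Functions," Dokl. Akad. Nauk SSSR 281 (1985).

[U&Y91] Ullman, J. D., and Yannakakis, M., "High-Probability Parallel Transitive-Closure Algorithms," SIAM J. Comput. 20 (1991).
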